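# When are stable spline confidence regions correct? A dichotomy and a remedy in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stable spline method of Pillonetto and De Nicolao supplies Bayesian confidence regions for the frequency response of a linear system. We determine when these regions are asymptotically correct in continuous time, with all hyperparameters tuned by marginal likelihood over a fixed, sufficiently large box. The system is stable, strictly proper and rational, the input is stationary Gaussian with a positive rational spectrum, and the output is sampled in white Gaussian noise. For the first- and second-order kernels there are exactly two possibilities, separated by an explicit test on the transfer function. Either the coverage tends to its nominal value at every nonzero frequency, or its average over every bounded frequency interval tends to zero. The second case includes all relaxation systems of order at least two. The dichotomy also holds with the exponential bias space of the original method, unless the decay parameter converges to an isolated dominant real pole. Halving the tuned decay parameter restores nominal coverage and yields an error bound on the whole frequency axis. This holds for every system in the class, apart from first-order systems and a tie case when the bias space is used. Under the same conditions we find the limits of the hyperparameters and prove consistency in the $L^1$ norm.

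*Key words:* linear system identification; kernel-based methods; marginal likelihood; robust identification; frequentist coverage; continuous-time systems

## 1 Introduction

This paper concerns the error bounds that accompany a kernel-based estimate of a continuous-time linear system. Robust control needs a model together with a region containing the true frequency response. Stochastic embedding derives such regions from a prior on the undermodeling [7]. Pillonetto and De Nicolao [15] placed a prior on the whole impulse response, tuned it by marginal likelihood, and proposed to read robustness margins from the posterior. Their evidence was numerical, and they deferred a proof of consistency. Since a physical plant is not drawn from the prior, it has to be established whether these margins are right for a fixed plant.

Earlier work approaches this question from three directions. The first studies tuned hyperparameters for finite impulse response models of fixed length [9,13], where the influence of the prior eventually disappears. The second gives consistency results and error bounds for prescribed kernels [1,14,16]. Closest to our question, Yin and Smith [21] observed undercoverage with tuned kernels in discrete time, and proposed bounds based on the largest posterior variance over a set of hyperparameters.

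The third direction is statistical. Credible sets can fail in infinite dimensions [3,6], and undersmoothing or assumptions on the truth can rescue them [10,17]. Wahba [18] found the order of the likelihood-tuned smoothing parameter of an ordinary spline. Hadji and Szabó [8] proved undercoverage of $L^2$ balls for a tuned prior with exponentially decaying variances and polynomially decaying signals, and corrected it by rescaling the tuned parameter.

Here we analyze the infinite-dimensional continuous-time algorithm, with its three hyperparameters tuned jointly, for a rational plant and a stationary Gaussian input. The failure that we find occurs although the plant is finite-dimensional and belongs to the selected hypothesis space. The estimator behaves as if it had a finite memory $T$, proportional to the logarithm of the sample size. The marginal likelihood is dominated by high-frequency behavior at short lags, and is insensitive to whether $T$ is long enough. When it is not, the neglected tail of the impulse response exceeds the posterior uncertainty. We decide exactly when this happens, apart from one case caused by the bias space, and give a correction that needs no knowledge of the plant.

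Section 2 describes the estimator. Section 3 finds the limits of the hyperparameters. Section 4 states the dichotomy and the remedy, and Section 5 applies them to examples. Conclusions follow, and all longer proofs are in the appendix.

## 2 Preliminaries

Let $f$ be the true impulse response and $F$ its Laplace transform. The data are

$$y_i=L_i[f]+v_i,\qquad L_i[g]=\int_0^{t_i}g(s)u(t_i-s)\,ds,\qquad i=1,\dots,n .$$

**Assumption 1**

1. *$F$ is nonzero, rational, strictly proper and stable. The largest real part of its poles is $-a$, and $k$ is the largest multiplicity of a pole with that real part.*
2. *The known input $u$ is a zero-mean stationary Gaussian process with autocovariance $R(t)=\frac1{2\pi}\int\Phi(\omega)e^{j\omega t}d\omega$. The spectrum $\Phi$ is rational and positive, and $\Phi(\omega)\sim\kappa\omega^{-2r}$ at infinity, with $r\ge1$.*
3. *The instants $t_i\ge0$ are deterministic, with $\inf_i(t_{i+1}-t_i)>0$. The $v_i$ are independent $\mathbf N(0,\sigma_0^2)$ variables, independent of $u$.*

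We treat three Gaussian priors with covariance $\lambda^2K$:

- **TC** ($m=1$): $K(s,t)=e^{-\beta\max(s,t)}$, the first-order stable spline kernel [2].
- **SS** ($m=2$): $K(s,t)=\frac12e^{-\beta(s+t+\max(s,t))}-\frac16e^{-3\beta\max(s,t)}$.
- **SSB** ($m=2$): SS plus a term $\theta e^{-\beta t}$ with a flat prior on $\theta$. This is the model of [15].

Let $\Lambda g=\dot g$ if $m=1$ and $\Lambda g=\ddot g+\beta\dot g$ if $m=2$. Define

$$\alpha=(m-\tfrac12)\beta,\qquad p=2(m+r),\qquad P_\beta(g)=\int_0^\infty e^{2\alpha t}(\Lambda g)^2dt .$$

The substitution $\tau=e^{-\beta t}$ in the ordinary spline norm shows that the reproducing kernel Hilbert space of $K$ is
$\mathcal H_\beta=\{g:e^{\alpha t}g\in H^m(\mathbf R_+)\}$, with squared norm $\beta^{1-2m}P_\beta(g)$; see also [5,15]. On this space $P_\beta(g)$ is equivalent to $\|e^{\alpha t}g\|^2_{H^m}$. The hypothesis space $\mathcal X_\beta$ is $\mathcal H_\beta$ for TC and SS, and $\mathcal H_\beta\oplus\mathrm{span}\{e^{-\beta t}\}$ for SSB. The posterior mean is [19]

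$$\hat f=\arg\min_{g\in\mathcal X_\beta}\ \frac1n\sum_i(y_i-L_i[g])^2+\varepsilon P_\beta(g),\qquad \varepsilon=\frac{\sigma^2}{n\lambda^2\beta^{2m-1}} .$$

Let $M_{il}=\lambda^2L_iL_l[K]+\sigma^2\delta_{il}$. For TC and SS the tuning criterion is $2J=\ln\det M+y^TM^{-1}y$. For SSB one adds

$$\ln(\Theta^TM^{-1}\Theta)-\frac{(\Theta^TM^{-1}y)^2}{\Theta^TM^{-1}\Theta},\qquad \Theta_i=L_i[e^{-\beta\,\cdot}],$$

which gives criterion (18) of [15]. The estimate $(\hat\lambda,\hat\beta,\hat\sigma)$ minimizes $J$ over a fixed box

$$[0,\lambda_+]\times[\beta_-,\beta_+]\times[\sigma_-,\sigma_+],\qquad \lambda_+,\beta_-,\sigma_->0 .$$

Some restriction is necessary: for SSB, $\Theta\to0$ as $\beta\to\infty$, so $J$ is unbounded below.

We write $\hat F$ for the transform of $\hat f$ and $\Sigma(\omega)$ for the posterior covariance of the real and imaginary parts of the frequency response. We put $s^2(\omega)=\operatorname{tr}\Sigma(\omega)$. The *confidence regions* are the Gaussian ellipses with center $\hat F(j\omega)$ and covariance $\Sigma(\omega)$.

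## 3 Limits of the tuned hyperparameters

### 3.1 Spectral analysis

The stationary output variance of a system $g$ is

$$Q(g)=\iint g(s)R(s-t)g(t)\,ds\,dt .$$

Let $N_\beta(\varepsilon)$ count the eigenvalues of $Q$, relative to $P_\beta$ on $\mathcal H_\beta$, that exceed $\varepsilon$. The leading term below is of the type found by Widom [20]. We also need a uniform remainder.

**Proposition 2** *Under Assumption 1, uniformly for $\varepsilon>0$ and for $\beta$ in compact subsets of $(0,\infty)$,*

$$N_\beta(\varepsilon)=\frac{p\,\kappa^{1/p}}{2\pi\alpha}\,\varepsilon^{-1/p}+O\big(\varepsilon^{-2/(3p)}\big).$$

### 3.2 The limiting criterion

The marginal likelihood will be shown to balance a multiple of $\beta^{-1}\varepsilon^{-1/p}$ against $n\varepsilon P_\beta(f)$. Eliminating $\varepsilon$ leads to

$$V(\beta)=\beta^{-p}P_\beta(f)\quad\text{if } f\in\mathcal X_\beta,\qquad V(\beta)=\infty\quad\text{otherwise}.$$

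Put $\beta_c=a/(m-\frac12)$, so that $\beta<\beta_c$ means $\alpha<a$.

**Proposition 3** *Under Assumption 1, $V$ has exactly one stationary point in $(0,\beta_c)$. It is the minimum on this interval, and $V''>0$ there.*

For TC and SS, $V=\infty$ on $[\beta_c,\infty)$. For SSB there can be one more finite value, at $\beta=a$. It occurs exactly when $-a$ is a simple pole and all other poles have real part below $-3a/2$. If $V$ is minimized there, we call the tuning *locked*.

**Assumption 4** *$V$ has a unique minimizer $\beta_*$, and $V(\beta_*)>0$. Moreover $\beta_*\in[\beta_-,\beta_+]$ and $\sigma_0\in(\sigma_-,\sigma_+)$.*

By Proposition 3, the first sentence always holds for TC and SS. For SSB it excludes only first-order systems and an exact tie between $V(a)$ and the minimum on $(0,\beta_c)$.

**Proposition 5** *Under Assumptions 1 and 4, $\hat\sigma\to\sigma_0$, $\hat\beta\to\beta_*$, and $n^{p/(p+1)}\hat\varepsilon$ tends to a positive constant, all in probability. If the tuning is not locked, $\hat\beta-\beta_*=O_p(n^{-c})$ for some $c>0$. In all cases*

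$$\|\hat f-f\|_{L^1}=O_p\big(n^{-m/(p+1)}\sqrt{\ln n}\big).\tag{1}$$

Thus the fully tuned estimator is consistent in the norm that defines BIBO stability.

## 4 Reliability of the confidence regions

### 4.1 The dichotomy

**Definition 6** *The error bounds are called valid if the following two properties hold.*

- **(V1)** *For every $\omega\ne0$, the error $\hat F(j\omega)-F(j\omega)$, viewed in $\mathbf R^2$ and multiplied by $\Sigma(\omega)^{-1/2}$, converges in distribution to $\mathbf N(0,I_2)$. Hence the regions have their nominal coverage in the limit.*
- **(V2)** *With probability tending to one, $|\hat F(j\omega)-F(j\omega)|\le s(\omega)\ln n$ for all $\omega\in\mathbf R$. Moreover $\sup_\omega s(\omega)\ln n\to0$ in probability.*

Property (V2) is the kind of bound required by a small-gain robustness test. Define

$$\bar\beta=\frac{p}{p+1}\beta_c,\qquad \rho=\frac{\bar\beta}{\beta_*},\qquad \Xi(\beta)=(a-\alpha)P_\beta(f).$$

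The function $(a-\alpha)\beta^p$ is stationary at $\bar\beta$, so $V'(\bar\beta)$ and $\Xi'(\bar\beta)$ have the same sign. When the tuning is not locked, Proposition 3 therefore gives

$$\operatorname{sign}(\rho-1)=\operatorname{sign}\,\Xi'(\bar\beta).\tag{2}$$

Here $\Xi$ is an explicit rational function. The test involves the input only through $r$, and does not involve the noise level or the sampling instants.

**Theorem 7** *Let Assumptions 1 and 4 hold, and in the case of SSB let the tuning not be locked. Fix $\Omega>0$. Uniformly for $|\omega|\le\Omega$,*

$$s^2(\omega)=(1+o_p(1))\,\frac{\rho\ln n}{2a}\cdot\frac{\sigma_0^2}{n\,\Phi(\omega)} .\tag{3}$$

*(a) If $\rho>1$, or if $\rho=1$ and $k=1$, the error bounds are valid.*

*(b) In all other cases, let $e_n=(\ln n)^{k-1}n^{-\rho/2}$. Then $\sup_{|\omega|\le\Omega}|\hat F(j\omega)-F(j\omega)|=O_p(e_n)$, and for every sequence $r_n=o(e_n)$*

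$$\operatorname{Leb}\{|\omega|\le\Omega:\ |\hat F(j\omega)-F(j\omega)|\le r_n\}\to0\quad\text{in probability}.$$

*In particular, at every nominal level, the coverage averaged over any bounded frequency interval tends to zero.*

Formula (3) has the form of the classical black-box variance [12], with the model order replaced by the memory $\rho\ln n/(2a)$. The impulse response reaches the level $n^{-1/2}$ at a lag of about $\ln n/(2a)$. Thus $\rho$ is the ratio of the selected memory to the required one.

The proof also shows that $s^2(\omega)=O_p(\ln n/n)$ uniformly over the whole search box. Taking the worst posterior variance over the hyperparameters therefore does not cure case (b). If $\rho<1$, neither does inflation by any power of $\ln n$.

### 4.2 A remedy

Adjusting a tuned parameter toward undersmoothing is an idea used in [8], with a factor $\ln n$. Here a universal constant suffices, and the resulting coverage is exact.

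**Theorem 8** *Let Assumptions 1 and 4 hold, with the tuning locked or not. Compute the posterior with $(\hat\lambda,\hat\beta/2,\hat\sigma)$ in place of $(\hat\lambda,\hat\beta,\hat\sigma)$. Then the error bounds are valid, (1) still holds, and (3) holds with $2\rho$ in place of $\rho$.*

On bounded frequency ranges, the asymptotic price is a factor $\sqrt2$ in width.

**Remark 9** The order $\sqrt{\ln n/n}$ cannot be improved by regions that cover uniformly on a ball around $f$ in $\mathcal H_{\beta_*/2}$. Take $\beta=\beta_*/2$, $\varepsilon=1/n$ and $g=(nT)^{-1/2}\operatorname{Re}\psi_T$, in the notation of Lemma 13. Then $P_\beta(g)\to0$ and $\sum_iL_i[g]^2=O_p(1)$, so $f$ and $f+cg$ are nearly indistinguishable for small $c$. Their frequency responses at $\omega$ differ by an amount of order $\sqrt{\ln n/n}$.

## 5 Examples

The conclusions below hold for every input and sampling schedule in Assumption 1, with a search box as in Assumption 4.

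### 5.1 Relaxation systems

Let $f=\sum_ic_ie^{-a_it}$ with $c_i>0$ and $a=a_1<a_2<\cdots$. Then

$$\Xi=\sum_{i,l}w_iw_l\,\frac{a-\alpha}{a_i+a_l-2\alpha},\qquad w_i=c_ia_i(a_i-\beta)^{m-1}.$$

On $(0,\beta_c)$ all factors are positive and nonincreasing. The fraction has a negative derivative unless $i=l=1$, and so does $w_i$ when $m=2$. By (2):

- TC is valid for first-order systems and fails for every relaxation system of higher order.
- SS fails for every relaxation system, including $1/(s+1)$.
- SSB fails whenever $a_2\le3a/2$, since locking is then impossible.

The benchmark $(5s+15)/(s^2+21s+20)$ of [15] has $f=(10e^{-t}+85e^{-20t})/19$, so TC and SS fail on it. For SSB, $V(1)=1700^2/37$, while $V\ge(3/2)^6\,1700^2/40$ on $(0,\beta_c)$. That tuning is locked, so it is covered by Theorem 8 but not by Theorem 7.

### 5.2 Second-order low-pass systems

Let $F(s)=1/((s+1)^2+\omega_0^2)$ with $\omega_0\ge0$. Locking is impossible. Put $d=1-\alpha$ and $w=d^2+\omega_0^2$. The formula for the $H_2$ norm of a second-order system gives

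$$4\Xi=1+\frac{\alpha^2}{w}\quad(m=1),\qquad 4\Xi=\Big(2-\frac{2\alpha}3\Big)^2+\frac{(w-\alpha^2/3)^2}{w}\quad(m=2).$$

The first expression has a positive derivative, so TC is always valid. For $m=2$,

$$4\frac{d\Xi}{d\alpha}=-\frac83-\frac{4\alpha}9-2d+\frac{4\alpha^3}{9w}+\frac{2d\alpha^4}{9w^2}.$$

If $\omega_0\ge1/2$, the last two terms are below $16/9$ and $8/9$, so the derivative is negative. Hence **the original algorithm SSB, and also SS, fail for every such system with damping ratio at most $2/\sqrt5$**. This includes the second-order Butterworth filter.

If $\omega_0=0$, then at $\bar\beta$ we have $\alpha\ge6/7$ and $w\le1/49$. The fourth term alone exceeds $13$, so both methods are valid.

## 6 Conclusions

In the setting studied here, marginal likelihood tuning gives a consistent stable spline estimate. Outside the locked case, its frequency-domain confidence regions are either asymptotically exact or miss the truth at all but a vanishing fraction of frequencies. Both outcomes occur for elementary plants. Halving the tuned decay parameter gives valid bounds under the same assumptions as consistency.

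The results are asymptotic and concern a fixed plant. Since $\rho>p/(p+1)$ in Theorem 7, the ratio of error to width grows more slowly than $n^{1/(2p+2)}$. We make no claim about the sample size at which the failure becomes visible. The coverage of the uncorrected locked estimator is not determined here, and deterministic inputs such as steps are not treated.

## Appendix

Constants $c,C>0$ may change from line to line, and $\lesssim$ hides such a constant. A quadratic form and its bilinear form share one symbol. Functions on $\mathbf R_+$ are extended by zero. We fix a smooth $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

By Assumption 1, $Q(g)$ is equivalent to $\|g\|^2_{H^{-r}(\mathbf R)}$. Duality and Sobolev extension give

$$\Big|\int g\varphi\Big|\lesssim Q(g)^{1/2}\|\varphi\|_{H^r(\mathbf R_+)},\qquad Q(\varphi g)\lesssim\|\varphi\|^2_{C^r}Q(g),\qquad Q(g)\lesssim\|g\|_2^2.\tag{4}$$

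Comparing $g$ with a one-sided mollification of width $h\le1$, by a kernel with vanishing first moment, gives

$$\|g\|_2^2\lesssim h^{-2r}Q(g)+h^{2m}\|g\|^2_{H^m(\mathbf R_+)}.\tag{5}$$

### Proof of Proposition 2

Since $Q\lesssim P_\beta$ on $\mathcal H_\beta$, only small $\varepsilon$ matters. The number $N_\beta(\varepsilon)$ is the largest dimension of a subspace on which $Q-\varepsilon P_\beta$ is positive. One linear constraint changes it by at most one.

Let $\nu=p/2$ and $h=\varepsilon^{1/(2p)}$. Let $\tau$ be the first multiple of $h$ with $e^{-2\alpha\tau}\le\varepsilon^2$, and divide $[0,\tau]$ into intervals $I_i=[ih,(i+1)h]$. The map $g\mapsto\Lambda g$ identifies $\mathcal H_\beta$ with $L^2(e^{2\alpha t}dt)$. Require $\Lambda g$ to be orthogonal on each $I_i$ to the polynomials of degree at most $\nu$. Require also that $g,\dots,g^{(m-1)}$ vanish at $0$ and $\tau$. These are $O(\tau/h)$ constraints.

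Now $g=g_1+g_2$, with supports in $[0,\tau]$ and $[\tau,\infty)$, and $Q(g_2)\lesssim\varepsilon^2P_\beta(g_2)$. Also $\Lambda g_1=z^{(\nu)}$, where on each $I_i$ the function $z$ lies in $H_0^\nu(I_i)$ and has mean zero.

Write $\Lambda(\cdot)$ for the symbol of $\Lambda$. As a form in $z$, $Q(g_1)$ has the Fourier multiplier

$$\Phi(\omega)\,\omega^p/|\Lambda(j\omega)|^2=\kappa+O\big((1+\omega^2)^{-1}\big).$$

The primitive of $z$ has norm at most $h\|z\|_2$, so $Q(g_1)=\kappa\|z\|_2^2(1+O(h^2))$. The cross term is at most $hQ(g_1)+h^{-1}Q(g_2)$ in modulus. Hence $Q-\varepsilon P_\beta$ lies between the two forms

$$\sum_i\Big\{(1\pm Ch)\kappa\|z\|^2_{L^2(I_i)}-(1\mp Ch)\varepsilon e^{2\alpha ih}\|z^{(\nu)}\|^2_{L^2(I_i)}\Big\}-(1\mp\tfrac12)\varepsilon P_\beta(g_2).$$

In these forms, drop the $2m$ constraints at $0$ and $\tau$, so that the blocks decouple. The last block is negative. The space of the $i$th block has codimension $\nu+1$ in the periodic Sobolev space on $I_i$. By Fourier series, that block has

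$$(1+O(h))\,\frac h\pi\big(\kappa e^{-2\alpha ih}/\varepsilon\big)^{1/p}+O(1)$$

positive directions. Summing gives the stated leading term, with error $O(h\varepsilon^{-1/p}+\tau/h)=O(\varepsilon^{-1/(2p)}\ln(1/\varepsilon))$. ∎

### Proof of Proposition 3

Let $E(\beta)=P_\beta(f)$. As $\beta\to0$, $E$ has a positive limit. As $\beta\to\beta_c$, $E\to\infty$, because $\Lambda$ does not annihilate the dominant modes. So $V\to\infty$ at both ends, and it suffices to prove $(\ln V)''>0$ at every stationary point. For $m=1$ this follows from the log-convexity of $E$.

For $m=2$, rescale time and amplitude so that the stationary point is $\beta=1$ and $E(1)=1$. Then $E'=p$, and we need $(\ln E)''>-p$. Let $z=e^{3t/2}\dot f$, $x=e^{3t/2}\Lambda f=\dot z-z/2$ and $Y=\int z^2$. Integration by parts gives

$$1=\int x^2=\int\dot z^2+\tfrac12z(0)^2+\tfrac14Y,\tag{6}$$

so $Y<4$. Differentiation in $\beta$ gives

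$$E'=3\int tx^2+2\int xz,\qquad E''=9\int t^2x^2+12\int txz+2Y .$$

With $\bar t=\int tx^2$ and $z_\perp=z-x\int xz$, these formulas yield

$$(\ln E)''=\|3(t-\bar t)x+2z_\perp\|_2^2-2Y\ge-2Y .$$

This settles the claim unless $p=6$ and $Y\ge3$. In that case (6) gives $\int\dot z^2+\frac12z(0)^2\le\frac14$. Also

$$6=E'=3\int t\dot z^2+\tfrac34\int tz^2+\tfrac12Y-z(0)^2,$$

so $\int tz^2/Y\le20/9$. Expand $\int(\dot z-\varphi z)^2\ge0$ with $\varphi=(t+\frac65)^{-1}-\frac13$, noting that $\varphi(0)=\frac12$. With Jensen's inequality,

$$\frac14\ge\int\Big(\frac{2/3}{t+6/5}-\frac19\Big)z^2\ge Y\Big(\frac{2/3}{20/9+6/5}-\frac19\Big)=\frac{58Y}{693}\ge\frac{174}{693}>\frac14 .$$

This is a contradiction. ∎

### Auxiliary lemmas

Choose $c_0\le1$ such that $\varepsilon\ge c_0/n$ on the search box. Let $\eta=(\beta,\varepsilon)$ range over $\mathcal E=[\beta_-/2,\beta_+]\times[c_0/n,1]$. All constants are uniform in $\eta$ and in large $n$. Define the memory $T=O(\ln n)$ by $\varepsilon=e^{-2\alpha T}$.

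Fix $\alpha_0>0$ smaller than $a$, than $\beta_-/4$, and than the exponential decay rate of $R$. With $Q_n(g)=n^{-1}\sum_iL_i[g]^2$, put

$$\|g\|_\eta^2=Q(g)+\varepsilon P_\beta(g),\qquad \|g\|_{n,\eta}^2=Q_n(g)+\varepsilon P_\beta(g),$$

$$\|g\|_w=\|e^{\alpha_0t}g\|_{H^m(\mathbf R_+)},\qquad \|g\|_*^2=Q(g)+n^{-1}\|g\|_w^2 .$$

For a functional, $\|\cdot\|_*$ denotes the dual norm. Let $\ell_\omega(g)=\int ge^{-j\omega t}dt$. Splitting integrals smoothly at $\tau_n=\ln n/(2\alpha_0)$ and using (4) gives, for $|\omega|\le\Omega$,

$$\|g\|_1\lesssim\sqrt{\ln n}\,\|g\|_2+n^{-1/2}\|g\|_w,\qquad \|\ell_\omega\|_*\lesssim\sqrt{\ln n},\qquad \|\partial_\omega\ell_\omega\|_*\lesssim(\ln n)^{3/2}.\tag{7}$$

**Lemma 10** *Let $\tau\ge0$ and $g\in\mathcal X_\beta$, and define $\theta$ by $g-\theta e^{-\beta(t-\tau)}\in\mathcal H_\beta$ ($\theta=0$ for TC and SS). Then*

$$\theta^2+\|e^{\alpha_0(t-\tau)}g\|^2_{H^m(\tau,\infty)}\lesssim Q(g)+\int_\tau^\infty e^{2\alpha(t-\tau)}(\Lambda g)^2 .$$

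*In particular $\|g\|_*\lesssim\|g\|_\eta$, and for $\tau=T$ the right side is at most $\|g\|_\eta^2$.*

*Proof.* For $m=1$, use $g(t)=-\int_t^\infty\dot g$ and Young's inequality.

For $m=2$, write $g$ on $[\tau,\tau+1]$ as an element of $\ker\Lambda$ plus a function with zero initial data. The latter is controlled by $\Lambda g$. The former lies in a two-dimensional space, so it is controlled by its integrals against two smooth test functions supported in the interval. By (4), $\dot g(\tau)^2$ is therefore bounded by the right side.

Now solve $(d/dt+\beta)\dot g=\Lambda g$ forward from $\tau$, use $g(t)=-\int_t^\infty\dot g$, and apply Young's inequality twice. Finally, $-\beta\theta=\dot g(\tau)+\int_\tau^\infty e^{\beta(t-\tau)}\Lambda g$, and $\alpha>\beta$. ∎

**Lemma 11** *With $\delta_n=n^{-1/p}(\ln n)^2$, we have $\sup_g|Q_n(g)-Q(g)|/\|g\|_*^2=O_p(\delta_n)$. The trace of $Q_n$ relative to $\|\cdot\|_*^2$ is $O_p(n^{1/p})$.*

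*Proof.* Extend $u$ to a stationary process on $\mathbf R$. Let $x_i$ represent $g\mapsto\int_0^\infty g(s)u(t_i-s)ds$ in the $*$ inner product. These vectors are jointly Gaussian, each with covariance form $Q$. Proposition 2 at $\alpha=\alpha_0$ gives $\mathbb E\|x_i\|_*^2\lesssim n^{1/p}$. So the cross-covariance $C_{il}$ has trace norm $O(n^{1/p})$.

The process $u$ is white noise passed through a causal, exponentially stable filter. For $t_i>t_l$, the part of $x_i$ generated before $t_l$ has mean square norm $O(ne^{-c(t_i-t_l)})$. The rest is independent of $x_l$. Thus the trace norm is also $O(ne^{-c|t_i-t_l|})$. The Gaussian fourth-moment formula gives

$$\mathbb E\Big\|\frac1n\sum_ix_i\otimes x_i-Q\Big\|_{HS}^2=\frac1{n^2}\sum_{i,l}\big[(\operatorname{tr}C_{il})^2+\operatorname{tr}C_{il}^2\big]\lesssim n^{2/p-1}\ln n\lesssim\delta_n^2,$$

because $p\ge4$.

The representer of $L_i$ differs from $x_i$ by $O(ne^{-2\alpha_0t_i})$ in mean square. This is negligible when $t_i>C\ln n$, with $C$ large. There are $O(\ln n)$ other indices. For them, (5) with $h=n^{-1/p}$ gives $\|g\|_2\lesssim n^{r/p}\|g\|_*$, hence $\mathbb E\|L_i\|_*^2\lesssim n^{2r/p}\ln n$. Their total effect, in trace norm, is $O_p(n^{2r/p-1}(\ln n)^2)=O_p(\delta_n)$. Both claims follow. ∎

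From now on we condition on $u$. We restrict it to an event, of probability arbitrarily near one, on which Lemma 11 holds with fixed constants and
$\sum_i\int_0^{t_i}e^{-\alpha_0s}|u(t_i-s)|ds\lesssim n$. On this event

$$|\langle g,g'\rangle_{n,\eta}-\langle g,g'\rangle_\eta|\lesssim\delta_n\|g\|_\eta\|g'\|_\eta,\qquad \|L_i\|_*\lesssim n .\tag{8}$$

Let $G_\eta\ell\in\mathcal X_\beta$ represent $\ell$ in $\langle\cdot,\cdot\rangle_{n,\eta}$. Complex functionals are treated through their real and imaginary parts. Then $\hat f=G_\eta(n^{-1}\sum_iy_iL_i)$, and the posterior variance of $\ell$ is $\sigma^2\|G_\eta\ell\|^2_{n,\eta}/n$.

**Lemma 12** *Let $d=|\beta-\beta'|\ln n+|\ln(\varepsilon/\varepsilon')|$. Then $\|G_\eta\ell-G_{\eta'}\ell\|_*\lesssim d\,\|\ell\|_*$.*

*Proof.* By subdividing a path we may assume that $d$ is small. Let $\varphi_\beta=(1-\chi(t-T))e^{-\beta(t-T)}$, and write $g\in\mathcal X_\beta$ as $g_0+\theta\varphi_\beta$ with $g_0\in\mathcal H_\beta$. Lemma 10 gives $|\theta|+\|g_0\|_\eta\lesssim\|g\|_\eta$. Keeping $T$ fixed, define a bijection onto $\mathcal X_{\beta'}$ by

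$$Ug=e^{(\alpha-\alpha')t}g_0+\theta\varphi_{\beta'} .$$

We claim that

$$\|Ug-g\|_*+\big\|\sqrt{\varepsilon'}e^{\alpha't}\Lambda'Ug-\sqrt\varepsilon e^{\alpha t}\Lambda g\big\|_2\lesssim d\,\|g\|_\eta .$$

For $g_0$, the second term follows from the product rule and $\|e^{\alpha t}g_0\|^2_{H^m}\lesssim P_\beta(g_0)$. The same bound gives $\|Ug_0-g_0\|_w\lesssim|\beta-\beta'|P_\beta(g_0)^{1/2}$. This controls the weighted part of the $*$ norm, and the $Q$ part beyond $\tau_n$. Before $\tau_n+1$, the multiplier $e^{(\alpha-\alpha')t}-1$ has $C^r$ norm $O(d)$, and (4) applies. For $\varphi_\beta$, use that $\Lambda\varphi_\beta$ is supported in $[T,T+1]$ and that $e^{\alpha_0T}\lesssim\sqrt n$.

The claim shows that $U$ preserves the empirical inner products up to $O(d)\|g\|_\eta\|g'\|_\eta$. Hence

$$\langle UG_\eta\ell-G_{\eta'}\ell,\,Ug\rangle_{n,\eta'}=\ell(g)-\ell(Ug)+O(d)\|\ell\|_*\|g\|_\eta=O(d)\|\ell\|_*\|g\|_\eta .$$

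Since $U$ is onto, $\|UG_\eta\ell-G_{\eta'}\ell\|_*\lesssim d\|\ell\|_*$. Applying the claim to $g=G_\eta\ell$ finishes the proof. ∎

**Lemma 13** *For $|\omega|\le\Omega$, let $\psi_T(t)=\chi(t-T)e^{-j\omega t}/\Phi(\omega)$ on $\mathbf R_+$. Then $\|G_\eta\ell_\omega-\psi_T\|_\eta\lesssim1$.*

*Proof.* Convolution with $R$ multiplies $e^{-j\omega t}$ by $\Phi(\omega)$. Hence

$$\ell_\omega(g)-Q(g,\psi_T)=\frac1{\Phi(\omega)}\int g\,(\varphi_1+\varphi_2),$$

where $\varphi_1=R*(1_{t<0}e^{-j\omega t})$ and $\varphi_2=R*((1-\chi(t-T))e^{-j\omega t})$.

On $\mathbf R_+$, $R$ is a decaying exponential polynomial, so $\varphi_1$ is bounded in $H^r(\mathbf R_+)$. The function $\varphi_2$ and its derivatives are $O(\min(1,e^{\alpha_0(t-T)}))$. Apply (4) to $\varphi_1+\chi(t-T)\varphi_2$, and Lemma 10 with $\tau=T$ to the rest. The difference above is then $O(\|g\|_\eta)$.

Also $\varepsilon P_\beta(\psi_T)\lesssim1$ and $\|\psi_T\|^2_\eta\lesssim1+T$. By (8), $|\ell_\omega(g)-\langle g,\psi_T\rangle_{n,\eta}|\lesssim\|g\|_\eta$, which is the assertion. ∎

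If $f\in\mathcal X_\beta$, the error decomposes as

$$\hat F(j\omega)-F(j\omega)=n^{-1/2}Z(\eta,\omega)-\ell_\omega(b),\qquad Z(\eta,\omega)=n^{-1/2}\sum_iv_iL_i[G_\eta\ell_\omega],\tag{9}$$

where the bias $b\in\mathcal X_\beta$ satisfies $\langle b,g\rangle_{n,\eta}=\varepsilon P_\beta(f,g)$ for all $g\in\mathcal X_\beta$.

**Lemma 14** *Let $\beta$ stay in a compact subset of $(0,\beta_c)$ and let $T$ be large. Put $e(T)=T^{k-1}e^{-aT}$ and $\epsilon_0=\varepsilon^{(p+1)/(2p)}$.*

*(i) We have $\|b\|_\eta+\sup_{|\omega|\le\Omega}|\ell_\omega(b)|\lesssim\epsilon_0+e(T)$.*

*(ii) If also $\alpha\ge7a/9$ and $e(T)\ge\epsilon_0$, then for $0<x<1/2$*

$$\operatorname{Leb}\{|\omega|\le\Omega:\ |\ell_\omega(b)|\le x\,e(T)\}\lesssim1/\ln(1/x).$$

*Proof of (i).* Let $\phi=e^{2\alpha t}\Lambda f$, so that $P_\beta(f,g)=\int\phi\,\Lambda g$. The function $\phi$ and its derivatives are $O((1+t)^{k-1}e^{(2\alpha-a)t})$. Therefore

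$$\varepsilon\|\phi\|_{H^{p/2}(0,T+1)}+\varepsilon\|\phi\|_{L^1(0,T+1)}\lesssim\epsilon_0+e(T).\tag{10}$$

Indeed, the left side is $O(e(T))$ if $\alpha\ge0.55a$. Otherwise it is $O(T^k\varepsilon^{0.9})=O(\epsilon_0)$.

With $h=\varepsilon^{1/p}$, put $\phi_0=\chi(t/h-1)\phi$, $\phi_2=(1-\chi(t-T))\phi$ and $\phi_1=\phi-\phi_0-\phi_2$. By Cauchy–Schwarz, $\phi_0$ contributes $O(\sqrt{\varepsilon h})\|g\|_\eta$ to $\varepsilon P_\beta(f,g)$, and $\sqrt{\varepsilon h}=\epsilon_0$. Similarly $\phi_2$ contributes $O(e(T))\|g\|_\eta$.

The function $\phi_1$ is supported in $[h,T+1]$. Integrating by parts and using (4), its contribution is $O(\varepsilon\|\phi_1\|_{H^{p/2}})Q(g)^{1/2}$. The cutoff near zero adds $O(\varepsilon h^{(1-p)/2})=O(\epsilon_0)$ to the bound (10). Thus

$$|\varepsilon P_\beta(f,g)|\lesssim(\epsilon_0+e(T))\|g\|_\eta,$$

which bounds $\|b\|_\eta$. By Lemma 13, $\ell_\omega(b)=\varepsilon P_\beta(f,\psi_T)+O(\|b\|_\eta)$, and (10) bounds the first term.

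*Proof of (ii).* We first show that $b$ is not small near lag $T$. Let $\Lambda^\dagger$ be the formal adjoint of $\Lambda$, and put $\vartheta(t)=\varepsilon(\Lambda^\dagger\phi)(T+t)/e(T)$ on $[0,1]$. Let $t^{k-1}\sum_lc_le^{s_lt}$ be the leading part of $f$, with $c_l\neq0$ and distinct $s_l$ of real part $-a$. Then, together with any fixed number of derivatives,

$$\vartheta(t)=\sum_lc_l\,e^{(s_l+a)T}\Lambda(s_l)\Lambda(-2\alpha-s_l)\,e^{(2\alpha+s_l)t}+O(1/T).$$

The coefficients are bounded away from zero in modulus. This uses $2\alpha>a$ and, for $m=2$, $\beta<a<2\beta$, all with a fixed margin. Fix a smooth nonzero $\zeta\ge0$ supported in $(0,1)$. Linear independence of the exponentials gives $\int\zeta\vartheta^2\ge c$.

Test the equation for $b$ with $\varphi(\cdot-T)$, where $\varphi=\zeta\vartheta$. Put $b_T(t)=b(T+t)/e(T)$. Part (i) and (8) give

$$\int_{\mathbf R}b_T\,\varpi\ge c,\qquad \varpi=R*\varphi+\Lambda^\dagger(e^{2\alpha t}\Lambda\varphi).\tag{11}$$

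The function $\varpi$ and its derivatives are $O(e^{-\alpha_0|t|})$.

We now transfer this lower bound to the frequency axis. The transform $B(z)=\int b_T(t)e^{-zt}dt$ is analytic and bounded on the closed strip $-\alpha_0\le\operatorname{Re}z\le0$. For $0\le\xi\le\alpha_0$, split $e^{\xi t}b_T$ with $\chi$. Apply (4) to the left part and Lemma 10 to the right part. With (i), this gives the uniform bound

$$\int|B(-\xi+j\omega)|^2(1+\omega^2)^{-r}d\omega\le C.\tag{12}$$

Apply Parseval's formula to (11) on the line $\xi=\alpha_0/2$. The transform of $e^{-\xi t}\varpi$ is $O((1+|\omega|)^{-r-1})$. By (12), the frequencies $|\omega|>\omega_1$ contribute $O(\omega_1^{-1/2})$. Hence $|B(z_0)|\ge c$ at some point $z_0$ in a fixed compact segment of that line.

Let $H(z)=B(z)/(1-z)^r$, and let $\mu$ be the harmonic measure of the strip at $z_0$. Its density is uniformly bounded above, and uniformly bounded below on $j[-\Omega,\Omega]$. Subharmonicity gives $\ln|H(z_0)|\le\int\ln|H|\,d\mu$, and (12) gives $\int\ln^+|H|\,d\mu\le C$. Therefore

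$$\int_{-\Omega}^{\Omega}\ln^+\frac1{|H(j\omega)|}\,d\omega\le C .$$

Since $|H(j\omega)|\le|\ell_\omega(b)|/e(T)$, Markov's inequality proves (ii). ∎

### Proof of Proposition 5

*Step 1: the criterion.* Let $\mu_i$ be the eigenvalues of $Q_n$ relative to $P_\beta$ on $\mathcal H_\beta$. Let $A$, with $0\le A\le I$, map $y$ to the fitted outputs. Put $\iota=1$ for SSB and $\iota=0$ otherwise. Then

$$2J=(n-\iota)\ln\sigma^2+D(\eta)+S(\eta)/\sigma^2,\qquad S=y^T(I-A)y,$$

$$D=\sum_i\ln(1+\mu_i/\varepsilon)+O(\ln n),\qquad \operatorname{tr}A=\sum_i\frac{\mu_i}{\mu_i+\varepsilon}+O(1).$$

The error terms come from the bias space. It changes $A$ by rank one, and $\sigma^2\Theta^TM^{-1}\Theta$ lies between $|\Theta|^2/(1+\mu_1/\varepsilon)$ and $|\Theta|^2\asymp n$.

By Lemma 11 and the minimax principle, the counting function of the $\mu_i$ at any $x\ge c_0/n$ lies between the values $N_\beta((1\pm C\delta_n)x)$. The trace bound gives $\sum_i\min(\mu_i,1/n)\lesssim n^{1/p-1}$, which controls smaller $x$.

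Let $\Psi(\eta)=\sum_i[\ln(1+\mu_i/\varepsilon)-\mu_i/(\mu_i+\varepsilon)]$. This is the integral of the counting function at $\varepsilon x$ against $x(1+x)^{-2}dx$. Proposition 2 therefore gives, on $\mathcal E$,

$$\Psi=\frac{c_1}{\beta}\varepsilon^{-1/p}\big[1+O\big(\delta_n+\varepsilon^{1/(3p)}+(n\varepsilon)^{-1/2}\big)\big],\qquad \operatorname{tr}A\lesssim\varepsilon^{-1/p}\lesssim1+\Psi,\tag{13}$$

where $c_1>0$ depends only on $m,r,\kappa$. The last inequality follows by counting only the $\mu_i>\varepsilon$.

*Step 2: the noise.* Let $q_i=L_i[f]$ and

$$\Pi(\eta)=\frac1nq^T(I-A)q=\min_{g\in\mathcal X_\beta}\big[Q_n(f-g)+\varepsilon P_\beta(g)\big].$$

For fixed $\eta$, $q^T(I-A)v$ is Gaussian with variance at most $\sigma_0^2n\Pi$. By [11, Lemma 1], $|v^TAv/\sigma_0^2-\operatorname{tr}A|\le2\sqrt{x\operatorname{tr}A}+2x$ with probability at least $1-2e^{-x}$.

Since $A_{il}=L_i[G_\eta L_l]/n$, Lemma 12 makes $A$ Lipschitz in $(\beta,\ln\varepsilon)$ with constant $n^C$. Take a union bound over a grid of polynomial size. With probability tending to one, uniformly on $\mathcal E$, we get $v^TAv\lesssim\varepsilon^{-1/p}+\ln n$ and

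$$S=|v|^2+n\Pi-\sigma_0^2\operatorname{tr}A+O\big(\sqrt{(n\Pi+\operatorname{tr}A)\ln n}+\ln n\big).\tag{14}$$

As $S$ increases with $\varepsilon$, we have $S\ge|v|^2-Cn^{1/p}$ on the whole box. Also $D\ge-C\ln n$. Compare with the feasible point $\beta=\beta_*$, $\varepsilon=n^{-p/(p+1)}$, $\sigma^2=|v|^2/(n-\iota)$, at which $\Pi\le\varepsilon P_{\beta_*}(f)$. It follows that $\hat\sigma$ minimizes $(n-\iota)\ln\sigma^2+|v|^2/\sigma^2$ to within $O(n^{1/p})$. Hence $\hat\sigma^2=\sigma_0^2+O_p(n^{-3/8})$.

With $\sigma=\hat\sigma$ fixed, $\hat\eta$ minimizes $\tilde J=D+(S-|v|^2)/\hat\sigma^2$ over the feasible set. On $\mathcal E$, (13) and (14) give

$$\tilde J=(1+O(n^{-c}))\big(\Psi+n\Pi/\sigma_0^2\big)+O\big(n^{1/(p+1)-c}\big).\tag{15}$$

*Step 3: lower semicontinuity.* For $g\in\mathcal X_\beta$, Lemmas 10 and 11 give

$$Q(f-g)\lesssim Q_n(f-g)+n^{-1}(1+P_\beta(g)).\tag{16}$$

Suppose that $n\to\infty$, $\beta\to\beta'$ and $\varepsilon\to0$, with $\Pi/\varepsilon$ bounded. The minimizers $g$ defining $\Pi$ then have bounded $P_\beta(g)$, and $Q(f-g)\to0$. Their bias coefficients are bounded by Lemma 10.

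Along a subsequence these coefficients converge, and $e^{\alpha t}\Lambda g$ converges weakly in $L^2$. So $g$ converges pointwise, dominated by $Ce^{-\alpha_0t}$, to an element of $\mathcal X_{\beta'}$, which must be $f$. Weak lower semicontinuity of the norm gives

$$\liminf\Pi/\varepsilon\ge(\beta')^pV(\beta').\tag{17}$$

Since $\min V>0$ and $\Pi$ increases with $\varepsilon$, compactness yields $\Pi\ge c\varepsilon$ on $\mathcal E$ for large $n$.

*Step 4: the limits.* Now $\tilde J\ge c(\varepsilon^{-1/p}+n\varepsilon)-o(n^{1/(p+1)})$ on $\mathcal E$. For $\varepsilon>1$, monotonicity of $S$ gives $\tilde J\ge cn$. At the comparison point $\tilde J\lesssim n^{1/(p+1)}$. Therefore $\hat\varepsilon\asymp n^{-p/(p+1)}$ and $\Pi(\hat\eta)\lesssim\hat\varepsilon$.

Put $\varepsilon=xn^{-p/(p+1)}$. Whenever $x\asymp1$ and $\Pi\lesssim\varepsilon$, (13) and (15) give

$$n^{-1/(p+1)}\tilde J=\frac{c_1}{\beta}x^{-1/p}+\frac{x}{\sigma_0^2}\,\frac{\Pi}{\varepsilon}+O(n^{-c}).$$

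If $\Pi/\varepsilon$ is replaced by $\beta^pV(\beta)$, the main term has a unique minimum in $x$, equal to a constant times $V(\beta)^{1/(p+1)}$. Combine (17) with $\Pi/\varepsilon\le\beta_*^pV(\beta_*)$ at $\beta_*$. Every limit point of $(\hat\beta,\hat x)$ is then the unique joint minimizer.

If the tuning is not locked, then near $\beta_*$ we have $\Pi=\varepsilon P_\beta(f)-\|b\|^2_{n,\eta}$. Lemma 14(i) gives $\Pi/\varepsilon=P_\beta(f)+O(n^{-c})$. Thus $V(\hat\beta)\le V(\beta_*)+O(n^{-c})$, and $V''(\beta_*)>0$ gives the polynomial rate.

*Step 5: consistency.* The noise part of $\hat f$ has squared $(n,\eta)$ norm $v^TAv/n\lesssim\hat\varepsilon$. With $\Pi\lesssim\hat\varepsilon$, (16) and Lemma 10, this gives $Q(\hat f-f)\lesssim\hat\varepsilon$ and $\|\hat f-f\|_w\lesssim1$. Now (5) with $h=\hat\varepsilon^{1/p}$, followed by (7), proves (1). ∎

### Proof of Theorems 7 and 8

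Let $\hat\eta$ now denote the parameter actually used, with or without halving, and let $\hat T$ be its memory. Halving multiplies $\varepsilon$ by $2^{2m-1}$, so $\epsilon_0\asymp n^{-1/2}$ in both cases. By Proposition 5, $\hat T/T_n\to1$ in probability. Here $T_n=\rho\ln n/(2a)$ in Theorem 7, and twice this value in Theorem 8.

*Step 1: posterior variance.* Apply the last inequality in the proof of Lemma 13 to $g=\operatorname{Re}\psi_T$ and $g=\operatorname{Im}\psi_T$. With that lemma, it gives

$$\|G_\eta\ell_\omega\|^2_{n,\eta}=T/\Phi(\omega)+O(\sqrt{1+T})\qquad(|\omega|\le\Omega).$$

This proves (3) in both theorems. As the left side decreases with $\varepsilon$, it also gives $s^2(\omega)\lesssim\ln n/n$ on the whole box.

For fixed $\omega\ne0$, the same computation shows that the real and imaginary parts of $G_\eta\ell_\omega$ have Gram matrix

$$\frac{T}{2\Phi(\omega)}I_2+O(\sqrt{1+T}).\tag{18}$$

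This holds for $\langle\cdot,\cdot\rangle_{n,\eta}$, and also for $Q_n$, because $\varepsilon P_\beta(G_\eta\ell_\omega)\lesssim1$.

*Step 2: noise at the tuned parameter.* Given $u$, the field $Z$ in (9) is Gaussian. We use Dudley's bound [4]: the expected oscillation of a centered Gaussian field is at most $C\int_0^\infty\sqrt{\ln\mathcal N(x)}\,dx$, where $\mathcal N(x)$ is its covering number at radius $x$ in the standard deviation metric.

By Lemma 12 and (7), on $\mathcal E\times[-\Omega,\Omega]$ we have $\mathcal N(x)\le(1+(\ln n)^C/x)^3$. The variances are $O(\ln n)$. Hence

$$\sup_{\eta,\,|\omega|\le\Omega}|Z(\eta,\omega)|=O_p\big(\sqrt{\ln n\,\ln\ln n}\big).\tag{19}$$

Fix $\omega\ne0$. Choose $\Delta_n=o(\ln n)$ such that $|\hat T-T_n|\le\Delta_n$ with probability tending to one. By Lemma 13, the distance between $\eta$ and $\eta'$ is at most $C(1+|T-T'|^{1/2})$. On $\{|T-T_n|\le\Delta_n\}$ we therefore also have $\mathcal N(x)\le1+C'\Delta_n/x^2$ for $x\ge2C$, and the diameter is $O(1+\sqrt{\Delta_n})$.

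The oscillation of $Z(\cdot,\omega)$ on this set is thus $O_p(\sqrt{\Delta_n}+\sqrt{\ln\ln n})=o_p(\sqrt{\ln n})$. We may replace $\hat\eta$ by a deterministic point of the set. By (18),

$$Z(\hat\eta,\omega)/\sqrt{T_n}\ \Rightarrow\ \mathbf N\big(0,\ \sigma_0^2I_2/(2\Phi(\omega))\big).\tag{20}$$

*Step 3: noise on the whole axis.* Consider

$$\tilde\ell_\omega(g)=(1+j\omega)\ell_\omega(g)=g(0)+\int(g+\dot g)e^{-j\omega t}dt .$$

This functional and its $\omega$ derivative have $*$ norm $O(\sqrt n)$, uniformly on $\mathbf R$. Write $(1+j\omega)Z=\sum_iv_i\gamma_i$, where $\gamma_i=n^{-1/2}\tilde\ell_\omega(g_i)$ and $g_i=G_\eta L_i$. By Lemma 12, the vector $\gamma$ is $n^C$-Lipschitz in $(\beta,\ln\varepsilon,\omega)$.

We have $\|g_i\|_w\le n^C$, and also $|\dot g_i(0)|+\|\ddot g_i\|_1\le n^C$. For $m=2$ the second bound follows from the first. For $m=1$ it follows from the normal equation, which reads

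$$\varepsilon e^{\beta t}\dot g_i(t)=-\sum_l\big(\delta_{il}-L_l[g_i]/n\big)\int_0^{\min(t,t_l)}u(t_l-s)\,ds .$$

Integration by parts gives $|\tilde\ell_\omega(g_i)-g_i(0)|\le n^C/|\omega|$. So the set of all vectors $\gamma$, over $\eta\in\mathcal E$ and $\omega\in\mathbf R$, has a $1/n$-net of polynomial size. With probability tending to one, $|\sum_iv_i\gamma_i|\lesssim\sqrt{\ln n}\,|\gamma|+n^{-1/2}$ for all of them.

Now $|\gamma|\le\|G_\eta\tilde\ell_\omega\|_{n,\eta}$. This norm is at least $c$, as one sees by testing with $e^{-2\beta_+t}$. Therefore, with probability tending to one,

$$n^{-1/2}|Z(\hat\eta,\omega)|\lesssim\sqrt{\ln n}\;s(\omega)\qquad\text{for all }\omega\in\mathbf R .\tag{21}$$

Also $|\ell_\omega(g)|\le\|g\|_1\lesssim\sqrt{\ln n}\,n^{r/p}\|g\|_*$ by (5) and (7). Hence $\sup_\omega s(\omega)\lesssim\sqrt{\ln n}\,n^{-m/p}$.

*Step 4: Theorem 7.* The polynomial rate in Proposition 5 gives $\hat T=T_n+O_p(1)$. So the ratio of $e(\hat T)$ to $e_n=(\ln n)^{k-1}n^{-\rho/2}$, and its reciprocal, are bounded in probability.

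In case (a), $e_n=O(n^{-1/2})$. Lemma 14(i) gives $\ell_\omega(b)=O_p(n^{-1/2})$, which is negligible compared with $s(\omega)$. Then (9), (18) and (20) prove (V1). The same lemma gives $\|b\|_{n,\hat\eta}=O_p(n^{-1/2})$. By Cauchy–Schwarz, $|\ell_\omega(b)|\le O_p(1)s(\omega)$ uniformly on $\mathbf R$. With Step 3, this proves (V2).

In case (b), $e_n\ge n^{-1/2}\ln n$ for large $n$, so by (19) the noise term is uniformly $o_p(e_n)$. Lemma 14(i) gives the upper bound. Since $\rho\le1$, the limit of $\hat\alpha$ is at least $4a/5>7a/9$, and Lemma 14(ii) applies.

At any frequency where the error is at most $r_n$, we have $|\ell_\omega(b)|\le r_n+o_p(e_n)$. By Lemma 14(ii), the measure of these frequencies tends to zero in probability. The confidence regions have radius $O(\sqrt{\ln n/n})=o(e_n)$. Fubini's theorem and bounded convergence give the statement on average coverage.

*Step 5: Theorem 8.* If the tuning is not locked, $\rho>p/(p+1)\ge4/5$. If it is locked, $\rho=\frac23\,p/(p+1)\ge4/7$. In both cases $2\rho>1$, so $\beta_*/2<\bar\beta<\beta_c$, and

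$$e(\hat T)=n^{-\rho+o_p(1)}=o_p(n^{-1/2}).$$

The argument for case (a) proves validity. Finally, $\Pi\le\varepsilon P_\beta(f)\lesssim\varepsilon$ at the halved parameter, so Step 5 in the proof of Proposition 5 gives (1). ∎
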